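# Tight Learning Bounds for Conformal Margin Risk Minimization: Batch Size, Temperature and Complexity under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Margin Risk Minimization (CMRM) learns from noisy labels by softly discarding samples whose margin falls below a mini-batch quantile. Shi et al. (2026) bound the gap between its clean risk and its noisy training objective by $\tilde O(R+1/\sqrt s+\delta_w+\alpha+T)$. Here $R$ is the Rademacher complexity, $s$ the batch size, $\delta_w$ the noise level, $\alpha$ the exclusion rate and $T$ the temperature.

We determine the worst-case gap up to constant factors, jointly in all parameters. The batch term improves to $1/s$. The term $\alpha$ is an exact rescaling of the risk and is not an error. The temperature term improves to $T^2/(T+\omega)$, where $\omega\approx\sqrt{\alpha(1-\alpha)/s}$. Uniformity over the class costs $R+R^{3/2}/(R+\omega^2)$, and the second summand is unavoidable. As a consequence, full-batch CMRM has worst-case rate $R^{1/2}$, while a batch of size $R^{-3/4}$ gives the best possible rate, $R^{3/4}$. Finally, centering the loss at its threshold yields the one-sided bound $O((R+n^{-1/2}+\delta_w)/(1-\alpha))$ on $n$ samples, for every batch size and temperature and without a density assumption.

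## 1 Introduction

A common defense against label noise is to rank the samples in each mini-batch and train mainly on those that the model fits best (Han et al., 2018). CMRM (Shi et al., 2026) is a differentiable form of this idea. It computes the $\alpha$-quantile of the confidence margins in a batch, and weights each margin by a sigmoid of its distance from that quantile.

The existing learning bound for CMRM treats the random threshold and the sigmoid as two separate first-order errors. It therefore favors the largest batch and the smallest temperature. It has no accompanying lower bound, and the constants in its proof depend on the temperature. This leaves a basic question: *how large is the gap really, and how do batch size, temperature and model complexity interact?*

We answer it with matching upper and lower bounds, summarized in Table 1. Two effects determine the answer.

1. The sigmoid gives weight $1/2$ to samples tied with the threshold. A class of complexity $R$ can tie a fraction $\sqrt R$ of the training margins, even when every population margin distribution is uniform.
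2. A random threshold lets two nearby samples exchange roles, each acting as the threshold for the other. Their smoothing errors then almost cancel.

| Result | Complexity | Batch size | Exclusion rate | Temperature |
|---|---|---|---|---|
| Shi et al. (2026), constants depend on $T$ | $R$ | $1/\sqrt s$ | $\alpha$ | $T$ |
| **Theorem 1**, fixed model | $1/\sqrt n$ | $1/s$ | exact rescaling | $T^2/(T+\omega)$ |
| **Theorem 1**, whole class | $R+\frac{R^{3/2}}{R+\omega^2}+\frac1{\sqrt n}$ | $1/s$ | exact rescaling | $T^2/(T+\omega)$ |
| **Theorem 3(a)**, centered loss | $R+1/\sqrt n$ | none | factor $1/(1-\alpha)$ | none |

**Table 1: Learning bounds for CMRM.** Every row also has a term $O(\delta_w)$. The first and last rows are one-sided. Theorem 1 is two-sided, and Theorem 2 matches it.

**Contributions.**

- We prove a two-sided bound for the unmodified CMRM objective under arbitrary label noise. It is uniform over the class, and its constant does not depend on the temperature (Theorem 1).
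- We prove a matching lower bound for exclusion rates $\alpha\le1/4$ and all sample sizes, batch sizes, temperatures $T\le1$, complexities and noise levels (Theorem 2). It shows that an intermediate batch size is optimal (Corollary 2).
- We show that a centered loss, with the same computational cost, removes the batch and temperature terms from the one-sided bound (Theorem 3).

## 2 Related Work

**Conformal Training** uses batch quantiles inside a training loss (Stutz et al., 2021; Einbinder et al., 2022). For a prediction-set-size loss and a fixed model, Shi et al. (2025) place the batch error between $\Omega(1/s)$ and $\tilde O(1/\sqrt s)$, and avoid it through bilevel optimization. The closest work is Shi et al. (2026), whose objective, target risk and noise model we adopt. We know of no earlier improvement of its bound.

**Conditional Value at Risk (CVaR)** is the hard-threshold counterpart of the CMRM risk. Lee et al. (2020) derive Rademacher bounds for it from the variational formula of Rockafellar and Uryasev (2002). Our Lemma 2 is their argument. Levy et al. (2020) show that mini-batch CVaR has a one-sided bias, of order $1/s$ when the quantile function is Lipschitz. Our treatment of the hard-threshold part, and of Theorem 3, builds on these ideas. These results do not cover the sigmoid-weighted objective, which by Theorem 2 has a different rate.

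**Smoothing and Subsampling.** Kernel smoothing of tail expectations for a fixed distribution is classical (Scaillet, 2004). The weights of a subsampled quantile appear in Kaigh and Lachenbruch (1982), and Bühlmann and Yu (2002) explain that subsampling smooths hard decisions. Counting sample points through a Lipschitz majorant and contraction is standard in robust statistics; see Oliveira and Resende (2023). What we add is a count of near ties at every scale, its combination with pairwise cancellation, and the matching lower bounds.

## 3 Problem Setup and Motivation

**Notations.** A classifier $f\in\mathcal F$ outputs class probabilities $P_f(x)$. Its margin is
$$M_f(x,y)=P_f(x)_y-\max_{y'\ne y}P_f(x)_{y'}\in[-1,1].$$
The training samples $(X_i,\widetilde Y_i)_{i\le n}$ are i.i.d. from $\mathcal P_{\rm noisy}$. We write $P$ for expectation under this law, $P_n$ for the sample average, and $M_i=M_f(X_i,\widetilde Y_i)$. The noisy margin has CDF $G_f$, quantile function $Q_f(u)=\min\{t:G_f(t)\ge u\}$, and threshold $\tau_f=Q_f(\alpha)$, where $\alpha\in(0,1)$.

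Complexity refers to the class of margin functions:
$$\widehat R=\mathbb E_\xi\sup_{f\in\mathcal F}\frac1n\sum_i\xi_iM_i,\qquad R=\mathbb E\widehat R,$$
with independent uniform signs $\xi_i$. Suprema are assumed measurable.

**Learning with Noisy Labels.** The clean law $\mathcal P$ has the same input marginal as $\mathcal P_{\rm noisy}$ and is otherwise arbitrary. The noise level is
$$\delta_w=\mathbb E_X\,W_1\big(\mathcal P_{\rm noisy}(\cdot\mid X),\mathcal P(\cdot\mid X)\big),$$
with the $0$–$1$ metric on labels. It equals the total variation distance between the two joint laws. The target is the clean risk
$$\mathcal L_{\rm cr}(f)=-\mathbb E_{\mathcal P}[M_f\mid M_f\ge\tau_f],$$
where the conditioning event is assumed to have positive probability.

**The CMRM Objective.** Let $\mathcal B$ be a uniformly random subset of $s\le n$ training samples, and let $\widehat\tau$ be its $k$-th smallest margin. With $\sigma_T(x)=1/(1+e^{-x/T})$, the objective, averaged over the $n$ samples, is
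$$\widehat{\mathcal L}^s_{\rm cr}(f)=-\mathbb E_{\mathcal B}\,\frac1n\sum_{i=1}^nM_i\,\sigma_T(M_i-\widehat\tau).$$
We allow any $1\le k\le s$, and put
$$a=\frac k{s+1},\qquad \omega^2=\frac{a(1-a)}{s+2}.$$
These are the mean and variance of the $\mathrm{Beta}(k,s+1-k)$ law. The usual choices $k=\lceil\alpha(s+1)\rceil$ and $k=\lceil\alpha s\rceil$ both give $|a-\alpha|+\omega^2\le2/s$.

**Limitations of the Existing Bound.** Assuming that $G_f$ has a continuous positive density near $\tau_f$, Theorem 1 of Shi et al. (2026) states that
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le\tilde O\big(\widehat R+s^{-1/2}+\delta_w+\alpha+T\big).\tag{1}$$
First, the right side stays above $\alpha$ even with clean labels and unlimited data. Second, a one-sided bound gives no excess-risk guarantee. Third, the proof absorbs a factor $1/T$ by setting $T=1$, although (1) is informative only for small $T$.

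## 4 Tight Learning Bounds for CMRM

We first prove the upper bound, then show that it is tight, and finally analyze the centered loss. Proofs are in Appendix A.

### 4.1 Upper Bound

**Assumption 1.** There is $\kappa\ge1$ such that, for every $f\in\mathcal F$:

- (i) $G_f$ is $\kappa$-Lipschitz on $[\tau_f-1/\kappa,\tau_f+1/\kappa]$;
- (ii) $|Q_f(u)-\tau_f|\le\kappa|u-\alpha|$ for all $u\in(0,1)$.

For a single $f$ this is weaker than the assumption behind (1). A continuous positive density near $\tau_f$ gives (i), and gives (ii) for $u$ near $\alpha$. For the remaining $u$, use $|Q_f(u)-\tau_f|\le2$ and enlarge $\kappa$. Below, $C$ denotes constants that depend only on $\kappa$.

Sort the training margins of $f$ as $m_1\le\dots\le m_n$. Call $t\in\mathbb R$ *regular* if $G_f$ is $\kappa$-Lipschitz on $[t-\frac1{2\kappa},t+\frac1{2\kappa}]$. Put $c_0=1/(100\kappa)$. Call the pair $(i,i+\ell)$ *crowded* if
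$$m_{i+\ell}-m_i\le c_0\ell/n$$
and at least one of $m_i,m_{i+\ell}$ is regular. Let $N_\ell(f)$ be the number of crowded pairs at lag $\ell$.

**Proposition 1 (Number of near ties).** *Let $\delta\in(0,1)$ and $\ell_0=C\log(2n/\delta)$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $\ell\ge\ell_0$,*
$$N_\ell(f)\le Cn^2R/\ell,\qquad\text{and}\qquad N_\ell(f)=0\ \text{ if }\ \ell>Cn\sqrt R.$$

**Remark 1.** The second conclusion limits the size of one cluster of near ties. The first limits the total size of all clusters at a given scale. Both are needed for the exponent $3/2$ below.

Define the residual gap
$$\Delta(f)=\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)-\alpha\,\mathcal L_{\rm cr}(f)$$
and the rate
$$\mathcal E(r)=r+|a-\alpha|+\omega^2+\underbrace{\frac{T^2}{T+\omega}}_{\Theta_1}+\underbrace{\frac{r^{3/2}}{r+\omega^2}}_{\Theta_2(r)}.$$

**Theorem 1 (Learning bound).** *Under Assumption 1, with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, all $k\le s\le n$ and all $T>0$,*
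$$|\Delta(f)|\le(1-\tau_f)\,\delta_w+C\left(\mathcal E(R)+\sqrt{\frac{\log(2/\delta)}n}\right).$$
*The same statement holds with $\widehat R$ in place of $R$.*

A class with one element has $R=0$, which gives the following.

**Corollary 1 (Fixed model).** *Let $f$ satisfy Assumption 1, and let $k$ be either usual choice. With probability at least $1-\delta$,*
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^s_{\rm cr}(f)\le\alpha\,\mathcal L_{\rm cr}(f)+2\delta_w+C\left(\frac1s+\frac{T^2}{T+\omega}+\sqrt{\frac{\log(2/\delta)}n}\right).$$

**Remark 2.** Corollary 1 implies (1) for a fixed model, with a constant independent of $T$. The term $\alpha\mathcal L_{\rm cr}(f)$ can be dropped whenever the mean retained margin is nonnegative.

Since $\Theta_2(r)\le\sqrt r\le T+r/T$, Theorem 1 also implies (1) uniformly over $\mathcal F$ when the constant may depend on $T$. Remark 3 shows that the uniform version of (1) with an absolute constant is false.

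Because Theorem 1 is two-sided, it also controls any minimizer $\widehat f$ of $\widehat{\mathcal L}^s_{\rm cr}$:
$$\mathcal L_{\rm cr}(\widehat f)-\inf_{\mathcal F}\mathcal L_{\rm cr}\le\frac2{1-\alpha}\sup_{\mathcal F}|\Delta|.$$

### 4.2 Lower Bound and Optimal Batch Size

Fix $n,s,k,\alpha,T,\kappa$ and $r,\rho\in[0,1]$. Call a problem $(\mathcal P,\mathcal P_{\rm noisy},\mathcal F)$ *admissible* if it satisfies Assumption 1, $R\le r$ and $\delta_w\le\rho$. Let $D$ be the supremum of $\mathbb E\sup_{f\in\mathcal F}|\Delta(f)|$ over admissible problems.

**Theorem 2 (Tightness).** *There are absolute constants $c,\kappa_0>0$ such that, whenever $\kappa\ge\kappa_0$, $\alpha\le1/4$, $a\le1/2$ and $T\le1$,*
$$c\,\big(\rho+\mathcal E(r)+n^{-1/2}\big)\le D\le C\,\big(\rho+\mathcal E(r)+n^{-1/2}\big).$$
*The lower bound uses binary problems in which every $G_f$ has a continuous positive density near $\tau_f$.*

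For both usual choices of $k$, the condition $a\le1/2$ follows from $\alpha\le1/4$.

**Corollary 2 (Optimal batch size).** *Fix $\alpha\le1/4$ and $\kappa\ge\kappa_0$, and let $k=\lceil\alpha(s+1)\rceil$ and $r>0$. Up to constants depending on $\alpha$ and $\kappa$,*
$$\inf_{s\le n,\ T\le1}D\asymp\rho+r^{3/4}+n^{-1/2},\qquad\text{whereas for }s=n,\qquad\inf_{T\le1}D\asymp\rho+r^{1/2}+n^{-1/2}.$$
*The first rate is attained by $s=\min\{n,\lceil r^{-3/4}\rceil\}$ and any $T\le n^{-1/2}$.*

For example, with clean labels and $r=n^{-1/2}$, the full batch has worst-case rate $n^{-1/4}$, and a batch of size $n^{3/8}$ has rate $n^{-3/8}$.

**Remark 3.** The extra complexity term also affects the one-sided gap in (1). Take $s=n$ and $\alpha=T=n^{-1/3}$. Appendix A.3 gives a noiseless problem in which every margin distribution is uniform and the right side of (1) is $\tilde O(n^{-1/3})$. Yet every minimizer $\widehat f$ of the objective satisfies
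$$\mathcal L_{\rm cr}(\widehat f)-\widehat{\mathcal L}^s_{\rm cr}(\widehat f)\ge\big(\tfrac14-o_{\mathbb P}(1)\big)\,n^{-1/4}.$$

### 4.3 A Centered Objective

The terms $\Theta_1$ and $\Theta_2$ arise because the soft weights need not average to $1-\alpha$. Measuring margins from the threshold removes this effect. Take $k=\lceil\alpha s\rceil$ and define
$$\widehat{\mathcal L}^\circ(f)=-\mathbb E_{\mathcal B}\Big[\widehat\tau+\frac1{(1-\alpha)s}\sum_{i\in\mathcal B}(M_i-\widehat\tau)\,\sigma_T(M_i-\widehat\tau)\Big].$$
This is a sigmoid version of the Rockafellar–Uryasev formula, evaluated on the batch.

**Theorem 3 (Learning bound for the centered loss).**

*(a) Assume only that each $G_f$ is continuous at $\tau_f$. With probability at least $1-\delta$, for all $f\in\mathcal F$, $s\le n$ and $T>0$,*
$$\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^\circ(f)\le\frac1{1-\alpha}\left((1-\tau_f)\delta_w+2R+\frac{2+\sqrt{2\log(1/\delta)}}{\sqrt n}\right).$$

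*(b) Under Assumption 1, for each $T>0$, with probability at least $1-\delta$, for all $f\in\mathcal F$ and $s\le n$,*
$$(1-\alpha)\,\big|\mathcal L_{\rm cr}(f)-\widehat{\mathcal L}^\circ(f)\big|\le(1-\tau_f)\delta_w+C\left(R+\frac1s+T^2+\sqrt{\frac{\log(2/\delta)}n}\right).$$

**Remark 4.** Part (a) removes three of the five additive terms in (1). Part (b) shows that this does not come from inflating the objective. With $s\ge\sqrt n$ and $T\le n^{-1/4}$, the centered loss has two-sided rate $R+n^{-1/2}+\delta_w$. By Corollary 2, no choice of $s$ and $T$ gives the original objective this rate in the worst case.

## 5 Conclusion

We determined the worst-case learning gap of CMRM up to constant factors. Errors from the batch quantile and the sigmoid partly cancel, while near ties create a complexity cost that is largest for large batches. Centering the loss removes that cost. Our lower bound concerns the worst class of a given Rademacher complexity, so particular architectures may behave better. The results concern the objectives and their minimizers, and do not address the convergence of gradient methods.

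## Appendix A: Technical Proofs

We use the following published facts.

- **(F1) Symmetrization and contraction** (Mohri et al., 2018). If $\phi$ is $L$-Lipschitz, then for either sign, $\mathbb E\sup_{g\in\mathcal G}\pm(P_n-P)\phi(g)$ is at most $2L$ times the expected Rademacher complexity of $\mathcal G$.
- **(F2) Self-bounding functions** (Boucheron et al., 2013, Section 3.3 and Theorem 6.12). Let $Z=\sup_g\sum_ig(X_i,\widetilde Y_i)$ over $[0,1]$-valued functions, or let $Z=n\widehat R$. Then $Z$ is self-bounding, so $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$ and $\mathbb P(Z\le\mathbb EZ-t)\le e^{-t^2/(2\mathbb EZ)}$. Hence each of the events $\{Z>2\mathbb EZ+x\}$ and $\{\mathbb EZ>2Z+2x\}$ has probability at most $e^{-x}$.
- **(F3) Variational formula** (Rockafellar and Uryasev, 2002). If $M\in[-1,1]$ has quantile function $Q$, then $\int_u^1Q=\min_{|t|\le1}\{(1-u)t+\mathbb E(M-t)_+\}$. For $0<u<1$, the minimum is attained at $t=Q(u)$.
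- **(F4) Hypergeometric laws** (Vatutin and Mikhailov, 1982). A hypergeometric variable is distributed as a sum of independent Bernoulli variables.

### A.1 Technical Proofs for Proposition 1

**Step 1: A bound for every union of cells.** Fix $\ell_0\le\ell<n$ and put $\gamma=c_0\ell/n$. At most $Cn$ of the cells $[j\gamma,(j+1)\gamma)$, $j\in\mathbb Z$, meet $[-1,1]$. For a nonempty set $A$ of these cells, define
$$\phi_A(t)=\min\big\{1,\ (2-\operatorname{dist}(t,\textstyle\bigcup A)/\gamma)_+\big\}.$$
This function is $1/\gamma$-Lipschitz. It equals one within distance $\gamma$ of the cells and vanishes beyond distance $2\gamma$. Let
$$\mathcal F_A=\{f:P\phi_A(M_f)\le5\kappa\gamma|A|\},\qquad Z_A=\sup_{f\in\mathcal F_A}nP_n\phi_A(M_f),$$
and ignore the sets $A$ for which $\mathcal F_A$ is empty.

By (F1), $\mathbb EZ_A\le\ell|A|/20+2nR/\gamma$. By (F2) with $x=\ell|A|/20$,
$$Z_A\le\tfrac3{20}\ell|A|+4nR/\gamma\tag{2}$$
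except with probability $e^{-\ell|A|/20}$. The sum of these probabilities over $A$ is at most $\sum_{j\ge1}(Cne^{-\ell/20})^j\le\delta/n$, if the constant in $\ell_0$ is large enough. So with probability at least $1-\delta$, (2) holds for all $\ell$ and $A$.

**Step 2: Crowded pairs fill their cells.** Suppose $N_\ell(f)>0$. Let $A$ consist of the cells that contain $m_i$ for some crowded pair $(i,i+\ell)$. The $2\gamma$-neighborhood of such a cell has length $5\gamma$, and lies within $4\gamma\le1/(2\kappa)$ of a regular point. Hence $f\in\mathcal F_A$.

Put $Z=\sum_i\phi_A(m_i)\le Z_A$. For a crowded pair, $\phi_A$ equals one at $m_i,\dots,m_{i+\ell}$. Thus $Z\ge\max\{N_\ell(f),\ell\}$.

These $\ell+1$ margins lie in the cell of $m_i$ or in the next cell. Choosing one pair per cell of $A$ therefore counts each sample at most twice, so $Z\ge\ell|A|/2$. Now (2) gives $Z\le\frac3{10}Z+4nR/\gamma$. Consequently
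$$\max\{N_\ell(f),\ell\}\le600\kappa\,n^2R/\ell,$$
which proves both claims. ∎

### A.2 Technical Proofs for Theorem 1

Index the samples by rank, breaking ties arbitrarily. Then $\widehat\tau=m_J$, where $J$ is the $k$-th smallest element of a random $s$-subset of $\{1,\dots,n\}$. Its law does not depend on $f$ or on the data:
$$p_j=\mathbb P(J=j)=\frac{\binom{j-1}{k-1}\binom{n-j}{s-k}}{\binom ns},\qquad\mathbb EJ=a(n+1),\qquad\operatorname{Var}J=\omega^2(n+1)(n-s).$$
In particular, $v=\mathbb E(J/n-\alpha)^2$ satisfies
$$\omega^2-1/n\le v\le\omega^2+2(a-\alpha)^2+2/n^2.\tag{3}$$

Write $S(u)=\int_u^1Q_f$, and let $\widehat S$ be its empirical version, so that $\widehat S(j/n)=\frac1n\sum_{i>j}m_i$. By (F3),
$$\sup_u|\widehat S(u)-S(u)|\le\varepsilon:=\sup_{f,\ |t|\le1}|(P_n-P)(M_f-t)_+|.$$

We need four lemmas, which are proved in Section A.5.

**Lemma 1 (Label noise).** *If $G_f$ is continuous at $\tau_f$, then $|(1-\alpha)\mathcal L_{\rm cr}(f)+S(\alpha)|\le(1-\tau_f)\delta_w$.*

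**Lemma 2 (Sampling).** *For a $1$-Lipschitz $\phi$ and either sign, with probability at least $1-\delta$,*
$$\sup_{f,\ |t|\le1}\pm(P_n-P)\phi(M_f-t)\le2R+\big(2+\sqrt{2\log(1/\delta)}\big)/\sqrt n.$$

**Lemma 3 (Random rank).** *Suppose Assumption 1 holds, and fix the sample. For any random index $I\in\{1,\dots,n\}$, with $v_I=\mathbb E(I/n-\alpha)^2$,*
$$|\mathbb E\widehat S(I/n)-S(\alpha)|\le\varepsilon+|\mathbb EI/n-\alpha|+\kappa v_I/2,\qquad\mathbb P(m_I\text{ is not regular})\le C(v_I+\varepsilon).$$

**Lemma 4 (Rank weights).** *If $s\le n/2$, then with an absolute constant $C$,*
$$\max_jp_j\le\frac C{n\omega},\qquad\max_{1\le j<n}|p_{j+1}-p_j|\le\frac C{(n\omega)^2},\qquad\sum_{i=1}^{n-\ell}|p_{i+\ell}-p_i|\le\frac{C\ell}{n\omega}.$$

**Proof of Theorem 1.** Since $|\Delta|\le2$, we may assume $T\le1$ and $\log(2/\delta)\le n$. We work on the event of Proposition 1 and on the two events of Lemma 2 for $\phi(x)=x_+$, each taken with failure probability $\delta/4$. These events do not depend on $s$, $k$ or $T$.

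**Step 1: Pairing the smoothing errors.** Put $\psi(x)=\sigma_T(-|x|)\le e^{-|x|/T}$. The weight $\sigma_T(m_i-m_j)$ equals $\psi(m_j-m_i)$ for $i<j$, equals $1/2$ for $i=j$, and equals $1-\psi(m_i-m_j)$ for $i>j$. Grouping $(i,j)$ with $(j,i)$ gives the identity
$$-\widehat{\mathcal L}^s_{\rm cr}(f)=\mathbb E_J\widehat S(J/n)+\frac{\mathbb E_Jm_J}{2n}+\Gamma,\qquad\Gamma=\frac1n\sum_{i<j}(p_jm_i-p_im_j)\,\psi(m_j-m_i).\tag{4}$$
Lemmas 1 and 3, together with (3), now yield
$$|\Delta(f)|\le(1-\tau_f)\delta_w+C\big(\varepsilon+|a-\alpha|+\omega^2+1/n\big)+|\Gamma|.\tag{5}$$

To bound $\Gamma$, we use the two inequalities
$$|p_jm_i-p_im_j|\le p_i+p_j,\qquad|p_jm_i-p_im_j|\le|p_j-p_i|+p_i(m_j-m_i).\tag{6}$$
Write $\ell=j-i$, and assume for now that $s\le n/2$.

**Step 2: Pairs with $m_j-m_i>c_0\ell/n$.** For $x\ge0$ we have $x\psi(x)\le Te^{-x/(2T)}$. By the second inequality in (6) and Lemma 4, these pairs contribute at most
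$$\frac1n\sum_{\ell\ge1}\Big(\min\Big\{2,\frac{C\ell}{n\omega}\Big\}+T\Big)e^{-c_0\ell/(2nT)}\le C\Big(\min\Big\{T,\frac{T^2}\omega\Big\}+T^2\Big)\le C\Theta_1.$$
Here we used $\sum_{\ell\ge1}e^{-x\ell}\le1/x$ and $\sum_{\ell\ge1}\ell e^{-x\ell}\le1/x^2$.

**Step 3: Crowded pairs with $\ell\ge\ell_0$.** By Proposition 1, only lags $\ell\le Cn\sqrt R$ occur. At each such lag, Proposition 1 and Lemma 4 give
$$\sum_{(i,i+\ell)\text{ crowded}}|p_{i+\ell}-p_i|\le\min\Big\{2,\ \frac{Cn^2R}\ell\cdot\frac{C\ell}{(n\omega)^2}\Big\}\le C\min\Big\{1,\frac R{\omega^2}\Big\}.$$
The sum of $p_i(m_{i+\ell}-m_i)$ over the same pairs is at most $\ell/n\le C\sqrt R$. After summing over lags and dividing by $n$, the contribution is at most
$$C\sqrt R\,\min\{1,R/\omega^2\}+CR\le C\big(\Theta_2(R)+R\big).$$

**Step 4: The remaining pairs.** Each remaining pair has $\ell<\ell_0$, or has neither margin regular. By the first inequality in (6), these two types contribute at most $2\ell_0/n$ and $\mathbb P_J(m_J\text{ is not regular})$, respectively. Altogether,
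$$|\Gamma|\le\mathbb P_J(m_J\text{ is not regular})+C\Big(\Theta_1+\Theta_2(R)+R+\sqrt{\log(2/\delta)/n}\Big).\tag{7}$$

If $s>n/2$, use only the bound $2$ in the minima of Steps 2 and 3. This gives $T$ and $\sqrt R$ in place of $\Theta_1$ and $\Theta_2(R)$. In this case $\omega\le n^{-1/2}$, and we always have
$$T\le\Theta_1+\omega,\qquad\sqrt r\le\Theta_2(r)+\omega.\tag{8}$$
So (7) still holds. Combining (3), (5), (7) and Lemmas 2 and 3 proves the bound in terms of $R$.

**Step 5: Empirical complexity.** By (F2), $R\le4\max\{\widehat R,\log(4/\delta)/n\}$ except with probability $\delta/4$. The function $\Theta_2$ is increasing, with $\Theta_2(4r)\le8\Theta_2(r)$ and $\Theta_2(r)\le\sqrt r$. The bound in terms of $\widehat R$ follows. ∎

### A.3 Technical Proofs for Theorem 2

The upper bound follows by integrating the tail bound of Theorem 1. In the lower bound, $\lesssim$ and $\gtrsim$ hide absolute constants. It suffices to bound each term of the rate by a multiple of $D$.

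All our problems have labels $\{0,1\}$, input $X$ uniform on $[0,1]$, and $\widetilde Y=1$. The clean label is also $1$ unless stated otherwise. Any function $q:[0,1]\to(-1,1)$ defines a classifier with $M_f(x,1)=q(x)$ and $M_f(x,0)=-q(x)$. If $q$ is continuous and increasing, then $Q_f=q$. The base classifier is $q_0(x)=x-1/2$.

Every problem below satisfies Assumption 1 with $\kappa=2$, except the one at the end of Step 4, which determines $\kappa_0$.

Let $\widehat w(f)=\mathbb E_{\mathcal B}P_n\sigma_T(M_f-\widehat\tau)$ be the mean soft weight. Adding a constant $\beta$ to all training margins increases $-\widehat{\mathcal L}^s_{\rm cr}$ by $\beta\widehat w$. Without noise, $\Delta=-\widehat{\mathcal L}^s_{\rm cr}-S(\alpha)$.

**Step 1: $n^{-1/2}+\rho+r\lesssim D$.**

*Sample size.* Take two singleton classes with margin densities $1+\theta m$ on $[-\frac12,\frac12]$, where $\theta\in\{0,n^{-1/2}\}$. Their quantile functions satisfy
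$$Q_\theta(u)=u-\tfrac12+\tfrac\theta2\big(\tfrac14-Q_\theta(u)^2\big).$$
Thus $Q_\theta\ge Q_0$ everywhere, and $Q_\theta-Q_0\ge3\theta/32$ on $[\frac14,\frac12]$. The two values of $S(\alpha)$ therefore differ by at least $3/(128\sqrt n)$. The Kullback–Leibler divergence between the laws of the $n$ margins is at most $n\theta^2/12=1/12$. The objective is the same function of the margins in both problems, so Le Cam's two-point bound gives $D\gtrsim n^{-1/2}$.

*Noise.* Take the class $\{q_0\}$, and let the clean label be $0$ with probability $\rho$ when $X\in[\frac58,\frac34]$. The flipped margins are at least $-\frac14\ge\tau_f$, so the retained probability is still $1-\alpha$. Relative to the noiseless problem, $(1-\alpha)\mathcal L_{\rm cr}$ changes by at least $\rho/32$, while the training data are unchanged. Hence $D\gtrsim\rho$.

*Complexity.* Take the class $\{q_0+\frac r4\mathbf 1_A:A\text{ finite}\}$. It has $R=r/8$, and all its members have the same margin law. Moreover,
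$$\widehat w\ge\frac{\mathbb E(n+1-J)}{2n}\ge\frac14.$$
Comparing $A=\emptyset$ with $A=\{X_1,\dots,X_n\}$ changes $\Delta$ by at least $r/16$. Hence $D\gtrsim r$.

**Step 2: $|a-\alpha|+\omega^2\lesssim D+\Theta_1$.** Take the singleton classes $\{q_0+\beta\}$ for $\beta\in\{0,\frac14\}$. Here every point is regular and $R=0$. Integrating (7) and Lemma 2 gives $\mathbb E|\Gamma|+\mathbb E\varepsilon\lesssim\Theta_1+n^{-1/2}$. Also,
$$S(u)-S(\alpha)=-\tau_f(u-\alpha)-(u-\alpha)^2/2.$$
By (4) and Step 1,
$$\big|\tau_f\,(\mathbb EJ/n-\alpha)+v/2\big|\lesssim D+\Theta_1$$
for two values of $\tau_f$ that differ by $\frac14$. Subtracting the two expressions bounds $|\mathbb EJ/n-\alpha|$, and hence also $v$. The claim follows from (3).

**Step 3: Two tools.** Let $B\sim\mathrm{Beta}(k,s+1-k)$, with density $b$, and let $U$ be an independent uniform variable. For nondecreasing $q$, put
$$w(q)=\mathbb E\,\sigma_T\big(q(U)-q(B)\big).$$

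Consider an admissible noiseless class with margins in $[-\frac12,\frac12]$. Suppose that, for every sample, some member agrees with $q$ on that sample. Then
$$|w(q)-(1-\alpha)|\lesssim D.\tag{9}$$
To see this, shift the whole class by $\frac14$. The new class is admissible, and $\Delta$ changes by $(\widehat w-(1-\alpha))/4$. Thus $\mathbb E\sup_f|\widehat w(f)-(1-\alpha)|\le8D$.

Next, the functions $x\mapsto\sigma_T(q(x)-y)$ are monotone with values in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, replacing $P_n$ by $P$ in $\widehat w(q)$ costs $O(n^{-1/2})$ in expectation. The $k$-th smallest input of the batch has the law of $B$, so (9) follows from Step 1.

The second tool is that, for every $h>0$, there is $t\in(0,1)$ with $t\ne\alpha$ such that
$$a/2\le t\le a+3\omega,\qquad\mathbb P(|B-t|\le h)\gtrsim\frac h{h+\omega}.\tag{10}$$
Indeed, $\omega\le a$, and Cantelli's inequality gives the interval $[a-\omega/2,\min\{1,a+3\omega\}]$ probability at least $1-\frac45-\frac1{10}$. Divide it into $\lceil4\omega/h\rceil$ equal pieces, and choose $t$ inside the most likely piece.

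**Step 4: $\Theta_1\lesssim D$.** Take $t$ from (10) with $h=T$, and let $q_1(x)=q_0(x)-\frac12(x-t)_+$. The function
$$\Psi(x)=T\log(1+e^{-|x|/T})$$
has derivative $\sigma_T(x)-\mathbf 1\{x>0\}$ for $x\ne0$. If the density of $M$ is a step function with jumps $d_l$ at points $y_l$, integration by parts gives
$$\mathbb E\sigma_T(M-y)=\mathbb P(M>y)-\sum_ld_l\Psi(y-y_l).$$

For $q_0$, the jumps are $1,-1$, at the images of $0,1$. For $q_1$, they are $1,1,-2$, at the images of $0,t,1$. Since $\Psi$ decreases in $|x|$ and the slopes of $q_1$ lie in $[\frac12,1]$,
$$w(q_0)-w(q_1)\ge\mathbb E\Psi(B-t)-2\,\mathbb E\Psi\big((1-B)/2\big).$$

By (10), $\mathbb E\Psi(B-t)\gtrsim\Theta_1$. Chebyshev's inequality gives $\mathbb P(B>\frac34)\le16\omega^2$. Since $T^2\le2\Theta_1$, it follows that
$$\mathbb E\Psi\big((1-B)/2\big)\le Te^{-1/(8T)}+16T\omega^2\lesssim T(\Theta_1+\omega^2).$$
Apply (9) to $q_0$ and $q_1$, and use Step 2. We obtain $\Theta_1\lesssim D+T\Theta_1$. This proves the claim for $T\le T_0$, where $T_0\in(0,1)$ is an absolute constant.

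For $T>T_0$, take $q=T_0q_0/2$. This is admissible once $\kappa\ge\kappa_0:=2/T_0$. We have $w(q)\le\sigma_1(\frac12)<\frac58$, while $1-\alpha\ge\frac34$. Hence (9) gives $D\gtrsim1\ge\Theta_1$.

Together with Step 2, this shows that
$$|a-\alpha|+\omega^2+\Theta_1\lesssim D.\tag{11}$$

**Step 5: $\Theta_2(r)\lesssim D$.** Let $h_0\in(0,1)$ be a small absolute constant, chosen at the end of this step. We may assume $r>0$. By (11), we may also assume $\omega\le h_0$.

Let $h\le\sqrt r$, and let $I=[z-h/2,z+h/2]\subset[0,1]$. Define $q_I$ to equal $q_0(z)$ on $I$ and $q_0$ elsewhere. Let $\mathcal F_I$ consist of the functions that equal $q_I$ on some finite set and $q_0$ off that set. Every member has a uniform margin law, and the class has $R\le h^2\le r$. So (9) applies to $q_I$.

Pairing as in (4) gives
$$w(q_I)=1-a+\iint_{0<u<u'<1}\big(b(u')-b(u)\big)\,\psi\big(q_I(u')-q_I(u)\big)\,du\,du'.$$
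Unless both points lie in $I$, we have $q_I(u')-q_I(u)\ge(u'-u)/2$. The density $b$ is unimodal. It satisfies $\sup b\lesssim1/\omega$, by Lemma 4 and the limit $np_{\lceil nu\rceil}\to b(u)$ as $n\to\infty$. So the pairs not contained in $I$ contribute, in absolute value, at most a constant times
$$\int_0^1\min\{1,x/\omega\}\,e^{-x/(2T)}\,dx\lesssim\Theta_1.$$

On pairs inside $I$ we have $\psi=\frac12$. Their contribution is exactly
$$\int_I(x-z)\,b(x)\,dx=\Lambda'(z),\qquad\text{where}\quad\Lambda(z)=\tfrac12\,\mathbb E\big(h^2/4-(B-z)^2\big)_+.$$
By (9) and (11), $|\Lambda'(z)|\lesssim D$. It remains to choose $h$ and $z$.

*Case 1: $h_0\sqrt r\ge4a$.* Take $h=h_0\sqrt r$ and $z=h/2$. Then
$$-\Lambda'(z)=\mathbb E\big[(h/2-B)\mathbf 1\{B\le h\}\big]\ge h/2-a\ge h/4\gtrsim\Theta_2(r).$$

*Case 2: $h_0\sqrt r<4a$.* Take $h=h_0\sqrt r/4<a$, and take $t$ from (10) with radius $h/4$. Then $\Lambda(t)\gtrsim h^3/(h+\omega)$, so
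$$d:=\frac{h^3}{6\Lambda(t)}\lesssim h+\omega.$$
Since $\int_{\mathbb R}\Lambda=h^3/12$, the average of $\Lambda$ over $[t,t+d]$ is at most $\Lambda(t)/2$. By the mean value theorem, some $z\in[t,t+d]$ satisfies
$$-\Lambda'(z)\ge\frac{\Lambda(t)}{2d}\gtrsim\frac{h^3}{(h+\omega)^2}\gtrsim\Theta_2(r).$$
Finally, $z\ge a/2\ge h/2$, and $z+h/2\le\frac12+3\omega+d+h\le1$ when $h_0$ is small enough. Thus $I\subset[0,1]$, as required.

Steps 1 and 5, together with (11), prove the theorem. ∎

**Proof of Corollary 2.** Here $\omega^2\asymp|a-\alpha|+\omega^2\asymp1/s$. With $x=r+\omega^2$, we have
$$r+\omega^2+\Theta_2(r)=x+r^{3/2}/x\ge2r^{3/4}.$$
This order is attained at $s=\lceil r^{-3/4}\rceil$. If that value exceeds $n$, take $s=n$ and use $\Theta_2(r)\le\sqrt r\le n^{-1/2}$. The full-batch rate follows from (8) and $\Theta_2(r)\le\sqrt r$. ∎

**Proof of Remark 3.** Use the class $\mathcal F_I$ with $I=[0,h]$ and $h=n^{-1/4}$, and either usual choice of $k$. Then $\widehat R\le hP_n(I)=O_{\mathbb P}(n^{-1/2})$, and every member has $\mathcal L_{\rm cr}=-\alpha/2$.

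With probability tending to one, more than $k$ inputs fall in $I$. For the member that agrees with $q_I$ on the sample, the threshold is then $q_0(h/2)$. Samples in $I$ have weight $\frac12$, and all others have weight $1-O(e^{-h/(2T)})$. Since $Pq_I=0$,
$$-\widehat{\mathcal L}^s_{\rm cr}=P_nq_I-\tfrac12q_0(h/2)\,P_n(I)+O(e^{-h/(2T)})=\big(\tfrac14+o_{\mathbb P}(1)\big)h.$$
A minimizer has an objective value at most that of this member, and $\alpha=o(h)$. ∎

### A.4 Technical Proofs for Theorem 3

Put $\chi(x)=|x|\psi(x)\ge0$, so that $x\sigma_T(x)=x_+-\chi(x)$. Let $S_{\mathcal B}$ be the version of $S$ for the empirical law of the batch. Since $\widehat\tau$ is the $\alpha$-quantile of that law, (F3) gives
$$-(1-\alpha)\widehat{\mathcal L}^\circ(f)=\mathbb E_{\mathcal B}S_{\mathcal B}(\alpha)-\mathbb E_{\mathcal B}\frac1s\sum_{i\in\mathcal B}\chi(m_i-m_J).\tag{12}$$

**Part (a).** Drop the last term of (12), and use $t=\tau_f$ in (F3) for the batch. This gives
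$$-(1-\alpha)\widehat{\mathcal L}^\circ(f)\le(1-\alpha)\tau_f+P_n(M_f-\tau_f)_+=S(\alpha)+(P_n-P)(M_f-\tau_f)_+.$$
Lemmas 1 and 2 complete the proof.

**Part (b).** Condition on $i\in\mathcal B$, and relabel the other ranks in order as $1,\dots,n-1$. Let $J'$ and $J''$ be the $k$-th and $(k-1)$-th smallest labels among the other $s-1$ batch members, when these exist. Their laws do not depend on $i$.

We have $J<i$ exactly when $J'<i$, and then $J=J'$. If $J>i$, then $J=J''+1$. Both $J'/n$ and $(J''+1)/n$ have mean within $2/s$ of $\alpha$ and variance at most $1/s$.

*The first term of (12).* The quantity $S_{\mathcal B}(\alpha)$ is within $1/s$ of $\frac1s\sum_{i\in\mathcal B,\,i>J}m_i$. If $k<s$, this sum has expectation
$$\frac1n\sum_im_i\,\mathbb P(J'<i)=\mathbb E\widehat S(J'/n).$$
Lemma 3 then gives $|\mathbb E_{\mathcal B}S_{\mathcal B}(\alpha)-S(\alpha)|\le\varepsilon+C/s$. If $k=s$, then $1-\alpha<1/s$, and the same bound is immediate.

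*The second term of (12).* It is nonnegative and at most
$$\mathbb E\,P_n\chi(M_f-m_{J'})+\mathbb E\,P_n\chi(M_f-m_{J''+1}),$$
where undefined terms are omitted. The function $\chi$ is $1$-Lipschitz. By Lemma 2, replacing $P_n$ by $P$ costs at most $C(R+\sqrt{\log(2/\delta)/n})$. For regular $t$,
$$P\chi(M_f-t)\le\kappa\int_{\mathbb R}\chi+\sup_{|x|\ge1/(2\kappa)}\chi(x)\le6\kappa T^2.$$
For any other $t\in[-1,1]$, this expectation is at most one. By Lemma 3, each of the two thresholds fails to be regular with probability at most $C(1/s+\varepsilon)$. Lemmas 1 and 2 now give the claim. ∎

### A.5 Proofs for Technical Lemmas

**Proof of Lemma 1.** Put $\mu=-\mathcal L_{\rm cr}(f)\in[\tau_f,1]$ and $g=(M_f-\mu)\mathbf 1\{M_f\ge\tau_f\}$. The clean mean of $g$ is zero. By continuity of $G_f$ at $\tau_f$, its noisy mean is $S(\alpha)-(1-\alpha)\mu$. All values of $g$ lie in $[\tau_f-\mu,1-\mu]$, an interval of length $1-\tau_f$. The two means therefore differ by at most $(1-\tau_f)\delta_w$. ∎

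**Proof of Lemma 2.** The class $\{M_f-t:f\in\mathcal F,\ |t|\le1\}$ has complexity at most $R+n^{-1/2}$. So (F1) bounds the mean of the supremum by $2R+2n^{-1/2}$. Changing one sample changes the supremum by at most $2/n$. McDiarmid's inequality gives the result. ∎

**Proof of Lemma 3.** Assumption 1(ii) gives
$$|S(u)-S(\alpha)+\tau_f(u-\alpha)|\le\kappa(u-\alpha)^2/2.$$
Taking expectations at $u=I/n$ proves the first claim.

For the second claim, put $\eta=1/(8\kappa^2)$. We may assume $\varepsilon\le\eta/(8\kappa)$, since otherwise the claim is trivial. By Markov's inequality, it suffices to show that $m_j$ is regular whenever $|j/n-\alpha|\le\eta$.

If $\alpha+2\eta\le1$, monotonicity of the empirical quantile function gives
$$m_j\le\frac{\widehat S(\alpha+\eta)-\widehat S(\alpha+2\eta)}\eta\le\tau_f+2\kappa\eta+\frac{2\varepsilon}\eta\le\tau_f+\frac1{2\kappa}.$$
If $\alpha+2\eta>1$, Assumption 1(ii) shows that $G_f=1$ on $[\tau_f+1/\kappa,\infty)$. The interval on which $G_f$ is $\kappa$-Lipschitz then extends to $+\infty$.

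In the same way, either $m_j\ge\tau_f-1/(2\kappa)$, or that interval extends to $-\infty$. In every case $m_j$ is regular. ∎

**Proof of Lemma 4.** The case $s=1$ is immediate. By reflecting ranks, we may assume $k\le(s+1)/2$, so that $\omega\asymp\sqrt k/s$.

For $d=1,2$, let $H_d$ count the marked items in $s-d$ draws without replacement from $n-d$ items, of which $j-1$ are marked. The formula for $p_j$ and Pascal's rule give
$$p_j=\frac sn\,\mathbb P(H_1=k-1),\qquad p_{j+1}-p_j=\frac{s(s-1)}{n(n-1)}\big[\mathbb P(H_2=k-2)-\mathbb P(H_2=k-1)\big].$$
For the first two claims, it suffices to bound the first probability by $C/\sqrt k$ and the absolute value of the bracket by $C/k$. This is trivial for $k<20$, so let $k\ge20$.

With $\pi=(j-1)/(n-d)$, the variable $H_d$ has mean $\mu=(s-d)\pi$ and variance
$$V=\mu(1-\pi)\frac{n-s}{n-d-1}\le\mu.$$

*Case 1: $|\mu-k|>k/4$.* Chebyshev's inequality gives
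$$\mathbb P(H_d\in\{k-2,k-1\})\le4\mu/(\mu-k)^2\le80/k.$$

*Case 2: $|\mu-k|\le k/4$.* Then $\pi\le\frac{5k/4}{2k-3}\le\frac34$, so $V\ge3k/32$. By (F4), $|\mathbb Ee^{\mathrm i\theta H_d}|\le e^{-2V\sin^2(\theta/2)}$. Fourier inversion then gives, for every integer $x$,
$$\mathbb P(H_d=x)\le C/\sqrt V,\qquad|\mathbb P(H_d=x)-\mathbb P(H_d=x-1)|\le C/V.$$

This proves the first two claims. Finally, $(p_j)$ is a product of two log-concave sequences with interval support, so it is unimodal. Therefore
$$\sum_i|p_{i+\ell}-p_i|\le\ell\sum_j|p_{j+1}-p_j|\le2\ell\max_jp_j,$$
which proves the third claim. ∎
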